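# On the tails of random fields induced by Boolean models with convex grains

Claude

*Autonomous unpublished manuscript*

Running Title: Tails of valuations of Boolean models

Random fields obtained by applying a conditionally bounded valuation to a moving section of a Boolean model are known to have moments that grow at most doubly exponentially with their order. For stationary Boolean models in $\mathbb R^d$ with compact convex grains of finite mean dilated volume, we show that the $L^p$-norm of every such field is $O(p^{5d+1})$. Its tails are therefore stretched exponential. The exponent cannot be taken smaller than $d$, and in the plane the exact worst-case order is $(p/\log p)^2$. For $d\ge4$ the result depends on the randomness of the germs: we construct a bounded continuous valuation that is exponentially large on suitable unions of $N$ convex bodies. In the plane such values are always $O(N^2)$. If the grain radius has a stretched exponential moment, deviation inequalities follow for estimators of means and of integrated covariance functions.

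Keywords: Boolean model; concentration; convex ring; inclusion–exclusion; Macbeath region; moment bounds; stationary random field; valuation.

## 1 Introduction

Images of porous or granular materials are often summarized by local geometric measurements. A general model for them is the stationary random field

$$Y(x)=f\big((\Xi-x)\cap K\big),\qquad x\in\mathbb R^d,$$

where $\Xi$ is a Boolean model with intensity $\lambda$ and convex typical grain $M_0$, and $K$ is a convex test set. Pantle *et al.* (2006, 2010) develop asymptotic inference for such fields. They require only that $f$ be measurable, additive and conditionally bounded, which means that $|f|$ has a finite bound $c_f(K)$ on the convex subsets of each $K$. By inclusion–exclusion, $|f|$ is then at most $(2^N-1)c_f(K)$ on a union of $N$ such subsets. This gives their estimate

$$\mathbb E|Y(o)|^p\le c_f(K)^p\exp\big((2^p-1)\lambda\,\mathbb E|M_0\oplus\check K|\big),\tag{1}$$

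see Pantle *et al.* (2010, formula (25)). The same exponential bound is used by Hug *et al.* (2016) for general geometric functionals. It suffices for central limit theorems, but the tail bound it yields is only of the form $t^{-c\log\log t}$.

We ask how heavy the tails of $Y$ can really be. Can a functional that is bounded on convex sets be exponentially large on a union of $N$ of them? If so, does this show in the Boolean model?

The first answer depends on the dimension. In the plane the largest possible order is $N^2$ (Theorem 2), whereas for $d\ge4$ exponential growth occurs (Theorem 5). Nevertheless, in every dimension and under the usual condition $\mathbb E|M_0\oplus B_1(o)|<\infty$, the estimate (1) can be replaced by

$$\mathbb E|Y(o)|^p\le c_f(K)^p\,(cp)^{(5d+1)p},\qquad p\ge2,$$

with $c$ independent of $f$ and $p$ (Theorem 3). The reason is that exponential growth requires $d+1$ of the boundaries to come extremely close to a common point (Theorem 1). No continuity, monotonicity or translation invariance of $f$ is needed. The best exponent lies between $d$ and $5d+1$. We determine it only for $d=2$, and we do not settle the deterministic problem for $d=3$.

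To our knowledge, polynomial bounds were previously available only for particular functionals or particular sets. The Euler characteristic of a union of $N$ convex bodies is $O(N^d)$ (Eckhoff, 1980). Short inclusion–exclusion formulae exist for balls and for pseudodiscs (Naiman and Wynn, 1992; Edelsbrunner and Ramos, 1997). Goaoc *et al.* (2015) give formulae of size $m^{O(\log^2N)}$ for any $N$ sets with $m$ non-empty Venn regions. These formulae use only intersections of the given sets, and this cannot work for arbitrary convex bodies. Indeed, convex hulls of subsets of $2^N$ points on a circle produce all Venn regions, and then no term can be omitted. We therefore construct new convex bodies. For the volume and other non-negative measures of a Boolean model, exponential bounds are given by Heinrich (2005) and Gieringer and Last (2018). They are stronger than ours in that case, but do not cover general valuations.

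Section 2 reduces the problem to one about indicator functions, which is treated in Section 3. In Section 4 we derive the moment bounds and apply them to the estimators of Pantle *et al.* (2010). Section 5 contains the examples that give the lower bounds.

## 2 Preliminaries

### 2.1 Basic notations

Throughout, $d\ge2$. We write $B_r(x)$ for the closed ball with centre $x$ and radius $r$, and $B=B_1(o)$. The symbol $|\cdot|$ denotes both Euclidean norm and volume, $\oplus$ is Minkowski addition, and $\check K=-K$. The family of compact convex sets, including $\emptyset$, is $\mathcal K$, and $\mathcal R$ is the family of their finite unions. The polar body of $D$ is $D^\circ$. For the convex geometry used below we refer to Schneider (1993).

The $L^p$-norm of a random variable is $\|\cdot\|_p$. The constants $c_d$ depend only on $d$. They and the constants $c$ may change from line to line.

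### 2.2 Valuations and signed sums of convex bodies

A *valuation* is a measurable map $f:\mathcal R\to\mathbb R$ with $f(\emptyset)=0$ and $f(A\cup A')+f(A\cap A')=f(A)+f(A')$. It is *conditionally bounded* if

$$c_f(K)=\sup\{|f(C)|:C\in\mathcal K,\ C\subseteq K\}<\infty\qquad\text{for all }K\in\mathcal K.$$

An example is the Euler characteristic $V_0$, which equals one on non-empty convex bodies.

For a set $A$, let $H(A)$ be the least $n$ such that

$$\mathbb 1_A=\pm\mathbb 1_{C_1}\pm\dots\pm\mathbb 1_{C_n}\quad\text{on }\mathbb R^d,\qquad C_1,\dots,C_n\in\mathcal K.$$

Up to conventions, this is the Harman complexity of numerical integration; see Harman (2010) and Aistleitner *et al.* (2017). Since $\mathcal K$ is closed under intersections, $H(A\cap A')\le H(A)H(A')$.

By Groemer's integral theorem (Klain and Rota, 1997, Section 2.2), for every valuation the map $\mathbb 1_A\mapsto f(A)$, $A\in\mathcal R$, extends linearly to the span of these indicator functions. Multiplying a shortest representation by $\mathbb 1_K$, we obtain

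$$|f(A)|\le c_f(K)\,H(A)\qquad\text{for }A\in\mathcal R,\ A\subseteq K\in\mathcal K.\tag{2}$$

## 3 Unions of convex bodies

### 3.1 A covering lemma

The next lemma separates convex bodies from the points at a given distance from them. The cost is only polylogarithmic in that distance.

The proof covers these points by small caps shaped like Macbeath regions. Such coverings go back to Ewald *et al.* (1970); see Abdelkader and Mount (2018) for nets of Macbeath regions and Arya *et al.* (2017) for grouping them by volume. The selection of $2d$ bodies in Step 2 follows the quantitative Helly arguments of Bárány *et al.* (1982) and Naszódi (2016). The additional observation is that an arbitrary number of caps in convex position costs only two convex bodies.

**Lemma 1.** *Let $P_1,\dots,P_N\in\mathcal K$ be non-empty subsets of $B$, let $l\in\mathbb N$, and put*

$$\rho_j(x)=\operatorname{dist}(x,P_j),\qquad \Omega=\{x\in B:\rho_j(x)\ge2^{-l}\text{ for all }j\}.$$

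*There is a set $S$ with $\Omega\subseteq S\subseteq B\setminus\bigcup_jP_j$ and $H(S)\le c_dN^{2d}l^{2d+1}$.*

**Proof.** *Step 1: local norms.* For $x\notin\bigcup_jP_j$ define the convex bodies

$$D_j(x)=\{v:\rho_j(x+v)\le2\rho_j(x)\},\qquad D(x)=\bigcap_jD_j(x),\qquad M(x)=D(x)\cap(-D(x)).$$

All of them contain $o$ in their interior, and $D(x)^\circ$ is the convex hull of $\bigcup_jD_j(x)^\circ$. The norm with unit ball $M(x)$ is

$$|v|_x=\max\{|\langle v,w\rangle|:w\in D(x)^\circ\}.$$

Let $g(x)$ be the centroid of $D(x)^\circ$, so that $|\langle v,g(x)\rangle|\le|v|_x$.

Suppose that $|y-x|_x\le t$ with $0<t<1/3$. Convexity of $\rho_j$ gives

$$(1-t)\rho_j(x)\le\rho_j(y)\le(1+t)\rho_j(x).\tag{3}$$

For $v\in D(x)$, the point $y+(1-t)v$ is a convex combination of $x+v$ and $x+(y-x)/t$. Hence $\rho_j(y+(1-t)v)\le2\rho_j(x)\le2\rho_j(y)/(1-t)$. Interpolating between $y$ and this point shows that $(1-t)^2(1+t)^{-1}v\in D(y)$. Thus $(1-3t)D(x)\subseteq D(y)$.

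If $t\le1/12$, then $|x-y|_y\le4t/3$, and exchanging $x$ and $y$ gives $(1-4t)D(y)\subseteq D(x)$. Consequently

$$(1-4t)D(x)^\circ\subseteq D(y)^\circ\subseteq(1-4t)^{-1}D(x)^\circ.$$

The uniform distributions on the two polar bodies have total variation distance at most $1-(1-4t)^{2d}\le8dt$. On both bodies $|\langle v,w\rangle|\le2|v|_x$. So, for $|y-x|_x\le t\le1/12$ and all $v$,

$$\tfrac12|v|_x\le|v|_y\le2|v|_x,\qquad|\langle v,g(y)-g(x)\rangle|\le32dt\,|v|_x.\tag{4}$$

*Step 2: types.* Fix $x\in\Omega$. Choose $w_1,\dots,w_d\in\bigcup_jD_j(x)^\circ$ with maximal absolute determinant. By Cramer's rule, every point of this union is a linear combination of the $w_i$ with coefficients in $[-1,1]$. Therefore

$$|v|_x\le\sum_{i=1}^d|\langle v,w_i\rangle|.\tag{5}$$

Put $z=(w_1+\dots+w_d)/d$ and $g'=g(x)+(g(x)-z)/d$. A convex body with centroid $g$ contains $g+(g-z)/d$ whenever it contains $z$, so $g'\in D(x)^\circ$. Apply Carathéodory's theorem to a boundary point of $D(x)^\circ$ on a ray from $o$ containing $g'$. It shows that $g'$ is a convex combination of $o$ and at most $d$ points of $\bigcup_jD_j(x)^\circ$. Choose a set $J(x)$ of at most $2d$ indices such that these points and the $w_i$ lie in $\bigcup_{j\in J(x)}D_j(x)^\circ$.

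The *type* of $x$ consists of $J(x)$, the integers $\lfloor\log_2\rho_j(x)\rfloor$ for $j\in J(x)$, and $\lfloor\log_2|M(x)|\rfloor$. We have $2^{-l}\le\rho_j(x)\le2$ and $B_{2^{-l}}(o)\subseteq M(x)\subseteq B_6(o)$. Hence there are at most $c_dN^{2d}l^{2d+1}$ types.

Let $x'$ have the same type as $x$, let $y\in x'+M(x')$, and put $v=y-x$. For $j\in J(x)$ we have $\rho_j(y)\le4\rho_j(x)$, so $v\in3D_j(x)$ by convexity. It follows that $\langle v,w_i\rangle\le3$ and $\langle v,g'\rangle\le3$. In particular $|\langle v,w_i\rangle|\le6-\langle v,w_i\rangle$, and (5) gives $\langle v,z\rangle\le6-|v|_x/d$. Since $(d+1)g(x)=dg'+z$, we conclude that

$$\langle y-x,g(x)\rangle\le6-\gamma|y-x|_x,\qquad\text{where }\gamma=\frac1{d(d+1)}.\tag{6}$$

Taking $y=x'\pm u$ with $u\in M(x')$ also gives $|\langle u,w_i\rangle|\le3+|x'-x|_x$. By (5),

$$M(x')\subseteq d\,(3+|x'-x|_x)\,M(x).\tag{7}$$

*Step 3: caps.* Set $s=\gamma/(1280d)$, $\theta=\gamma/8$, $\eta=\theta s/4$ and $R=56/\gamma$. Choose a maximal family $x_1,\dots,x_n\in\Omega$ such that the sets $x_a+(\eta/5)M(x_a)$ are disjoint. It is finite, because each of these sets contains a ball of radius $2^{-l}\eta/5$. Write $M_a,g_a,|\cdot|_a$ for the objects attached to $x_a$. Define closed convex sets

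$$C_a=\{x_a+v:\langle v,g_a\rangle+\theta|v|_a\le2\eta\},\qquad C_a'=\{x_a+v\in C_a:\langle v,g_a\rangle\le-2\eta\},$$

and put $\Delta_a=C_a\setminus C_a'$. Directly from the definitions,

$$x_a+\eta M_a\subseteq\Delta_a\subseteq x_a+sM_a.$$

By (3), the caps $\Delta_a$ miss all $P_j$. If $x\in\Omega$, then $x+(\eta/5)M(x)$ meets some $x_a+(\eta/5)M_a$. Applying (4) twice through a common point gives $|x-x_a|_a\le\eta$. Thus $S=B\cap\bigcup_a\Delta_a$ satisfies the required inclusions.

Write $b\sim a$ if $\Delta_a\cap\Delta_b\ne\emptyset$; this includes $b=a$. In this case (4) gives $|x_b-x_a|_a\le5s$, and so (4) applies to the pair $x_a,x_b$ with $t=5s$. The sets $x_b+(\eta/10)M_a$ with $b\sim a$ are then disjoint subsets of $x_a+M_a$. Their number is therefore at most an integer $\kappa=\kappa(d)$.

Draw an arrow from $a$ to $a'\ne a$ if $x_a$ and $x_{a'}$ have the same type and $|x_{a'}-x_a|_a\le R$. By (7), the corresponding disjoint sets $x_{a'}+(\eta/5)M_{a'}$ lie in $x_a+(R+d(3+R))M_a$. Each has volume at least $(\eta/5)^d|M_a|/2$. So all out-degrees are at most some $\kappa'=\kappa'(d)$, and the graph can be coloured with $2\kappa'+1$ colours. Group the indices by type and colour. This gives at most $c_dN^{2d}l^{2d+1}$ classes. We claim that

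$$\Delta_{a'}\subseteq C_b'\qquad\text{whenever }a\ne a'\text{ are in the same class and }b\sim a.\tag{8}$$

Let $y\in\Delta_{a'}$, and put $r_0=|x_{a'}-x_a|_a>R$ and $r=|y-x_a|_a$. By (7), $|y-x_{a'}|_a\le sd(3+r_0)\le r_0/2$, whence $\gamma r\ge28$. The vector $v=y-x_b$ satisfies $|v|_a\le2r$ and $|v|_b\le4r$. From (4) and (6),

$$\langle v,g_b\rangle\le\langle v,g_a\rangle+320dsr\le6-\gamma r+5s+\frac{\gamma r}4\le-\frac{\gamma r}2.$$

Since $\theta|v|_b\le\gamma r/2$ and $\gamma r/2\ge2\eta$, it follows that $y\in C_b'$. This proves (8).

*Step 4: summation.* Assigning each point to the first cap that contains it, we get

$$\mathbb 1_S=\mathbb 1_B\sum_a\mathbb 1_{\Delta_a}\prod_{b<a,\ b\sim a}\big(1-\mathbb 1_{C_b}+\mathbb 1_{C_b'}\big)=\sum_{k=1}^{3^\kappa}\sum_a\varepsilon_{ak}\,\mathbb 1_{B\cap\Delta_a\cap E_{ak}}.$$

Here $\varepsilon_{ak}\in\{0,1,-1\}$, and $E_{ak}$ is $\mathbb R^d$ or an intersection of sets $C_b,C_b'$ with $b\sim a$. Fix $k$, a sign and a class. Let $I$ be the set of indices $a$ in the class for which $\varepsilon_{ak}$ has this sign. The sets

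$$E=B\cap\bigcap_{a\in I}(C_a\cap E_{ak}),\qquad E'=E\cap\bigcap_{a\in I}C_a'$$

belong to $\mathcal K$, and $E\setminus E'=\bigcup_{a\in I}(E\cap\Delta_a)$. By (8), this union is disjoint and $E\cap\Delta_a=B\cap\Delta_a\cap E_{ak}$. Hence

$$\sum_{a\in I}\mathbb 1_{B\cap\Delta_a\cap E_{ak}}=\mathbb 1_E-\mathbb 1_{E'}.$$

Thus $H(S)$ is at most $4\cdot3^\kappa$ times the number of classes. □

### 3.2 Bodies in general position

**Theorem 1.** *Let $K,K_1,\dots,K_N\in\mathcal K$ with $K\subseteq B$, and let $l\in\mathbb N$. Suppose that no point of $K$ lies within distance $2^{-l}$ of more than $d$ of the boundaries $\partial K_1,\dots,\partial K_N$. Then*

$$H\big(K\cap(K_1\cup\dots\cup K_N)\big)\le c_d\,N^{3d}\,l^{2d+1}.$$

**Proof.** Put

$$A=K\setminus\bigcup_iK_i,\qquad P_i=\{x\in K:B_{2^{-l}}(x)\subseteq K_i\},\qquad T_i=(K\cap K_i)\setminus P_i.$$

Then $P_i\in\mathcal K$ and $H(T_i)\le2$. Every point of $A$ has distance at least $2^{-l}$ from each non-empty $P_i$. Let $S$ be the set given by Lemma 1 for the non-empty $P_i$, or $S=B$ if there are none. Since $S$ contains $A$ and misses all $P_i$,

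$$\mathbb 1_A=\mathbb 1_K\,\mathbb 1_S\prod_{i=1}^N(1-\mathbb 1_{T_i}).$$

Points of $T_i$ lie within $2^{-l}$ of $\partial K_i$. So in the expansion of the product, all terms with more than $d$ factors $\mathbb 1_{T_i}$ vanish. Therefore $H(A)\le(2N+1)^dH(S)$, and the assertion follows by subtracting $\mathbb 1_A$ from $\mathbb 1_K$. □

The bound does not involve the shapes of the bodies, and they may have empty interior.

### 3.3 The planar case

For $d=2$ no condition on the position is needed. The proof reconnects boundary arcs into concave chains, as is done for levels in line arrangements; compare Dey (1998).

**Theorem 2.** *If $K_1,\dots,K_N\subset\mathbb R^2$ are compact and convex, then*

$$H(K_1\cup\dots\cup K_N)\le2N^2+N.$$

**Proof.** First let the $K_i$ be polygons with interior points in general position. By this we mean that no edge is vertical, no vertex of one polygon is on the boundary of another, and no three boundaries share a point. Let $\mathcal P$ be the indexed family consisting of the $K_i$ and the non-empty sets $K_i\cap K_j$, $i<j$. It has at most $q=N(N+1)/2$ members. Put

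$$A=\bigcup_iK_i,\qquad F=\mathbb 1_A+\sum_{i<j}\mathbb 1_{K_i\cap K_j}.$$

Near any point $z$, the function $\mathbb 1_A$ is constant, or equals some $\mathbb 1_{K_i}$, or equals some $\mathbb 1_{K_i}+\mathbb 1_{K_j}-\mathbb 1_{K_i\cap K_j}$. Hence, near $z$, the function $F$ is a constant plus the sum of the indicators of a subfamily $\mathcal P_z\subseteq\mathcal P$.

Let $\tau F(x,y)=F(x,y)-\lim_{\varepsilon\downarrow0}F(x,y+\varepsilon)$. Near $z$, this is the sum of the indicators of the closed upper boundaries of the members of $\mathcal P_z$. Subdivide all upper boundaries at the vertices of members of $\mathcal P$. On the interior of each resulting segment $\tau F$ is a constant non-negative integer. Take this many copies of the segment.

At a subdivision point $z$, distribute the incident copies among the members of $\mathcal P_z$ whose upper boundaries use the segments in question. Join two copies if they are assigned to the same member. This produces chains whose indicators add up to $\tau F$. The slope does not increase at a junction, so each chain is the graph of a concave function on a compact interval. A chain starts only where the member assigned to it has its leftmost point, and each member accounts for at most one start. So there are at most $q$ chains. Lower boundaries give at most $q$ convex chains in the same way.

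Choose $r$ with $A\subseteq\mathbb R\times[-r,r]$. For a concave chain $\Gamma$ over an interval $I$, put $Q_\Gamma=I\times[-r,r]$, and let $D_\Gamma$ be the part of $Q_\Gamma$ on or below $\Gamma$. For a convex chain $\Gamma'$, let $D_{\Gamma'}$ be the corresponding part on or above it. These sets belong to $\mathcal K$. Apply the identity $\mathbb 1_{[a,b]}(y)=\mathbb 1(y\le b)+\mathbb 1(y\ge a)-1$ to each component of each vertical section of $A$ and of the sets $K_i\cap K_j$. The result is

$$F=\sum_\Gamma(\mathbb 1_{D_\Gamma}-\mathbb 1_{Q_\Gamma})+\sum_{\Gamma'}\mathbb 1_{D_{\Gamma'}}.$$

Hence $H(A)\le3q+N(N-1)/2=2N^2+N$.

For arbitrary non-empty $K_i$, choose polygons in general position with $K_i\subseteq K_i^n\subseteq K_i\oplus B_{1/n}(o)$. We then have relations

$$\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}(-1)^{\#I-1}\mathbb 1_{\bigcap_{i\in I}K_i^n}=\sum_k\pm\mathbb 1_{C_k^n}\tag{9}$$

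with at most $2N^2+N$ uniformly bounded non-empty convex bodies on the right. Each intersection on the left converges in the Hausdorff metric to $\bigcap_{i\in I}K_i$, or is eventually empty if that set is empty. Along a subsequence, the number and signs of the terms on the right are fixed, and the $C_k^n$ converge by Blaschke's theorem.

Fix $z$, and let $\varepsilon>0$ be smaller than every non-zero distance from $z$ to a limit set. Apply the valuation $V_0(\,\cdot\cap B_\varepsilon(z))$ to (9). For large $n$, each term becomes the indicator of its limit set evaluated at $z$. Thus (9) holds for the limit sets. □

## 4 Random fields induced by the Boolean model

### 4.1 Moments and tails

Let $\{X_k\}$ be a stationary Poisson process of intensity $\lambda$. Independently of it, let $M_k$ be independent copies of a random non-empty compact convex set $M_0$ with

$$\mathbb E|M_0\oplus B|<\infty.\tag{10}$$

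The Boolean model is $\Xi=\bigcup_k(M_k+X_k)$. Put $\beta=5d+1$.

**Theorem 3.** *Assume (10) and let $K\in\mathcal K$. There is a random variable $Z$ such that, almost surely,*

$$|f(\Xi\cap K)|\le c_f(K)\,Z\qquad\text{for all conditionally bounded valuations }f,$$

*and $\mathbb E\exp(aZ^{1/\beta})<\infty$ for some $a>0$. In particular, $\|Z\|_p\le cp^\beta$ for $p\ge2$. If $d=2$, one can choose $Z$ with $\|Z\|_p\le c(p/\log p)^2$ for $p\ge2$. The constants depend only on $K$ and the model.*

**Proof.** After rescaling, we may assume that $K\subseteq B$. The number $N$ of grains hitting $K$ is Poisson distributed with finite mean. Let $L$ be the least $l\in\mathbb N$ such that no point of $K$ is within $2^{-l}$ of more than $d$ grain boundaries.

For $M\in\mathcal K$ and $0<\varepsilon\le1$,

$$|\partial M\oplus B_\varepsilon(o)|\le2\varepsilon|M\oplus B|.$$

Indeed, the part outside $M$ has volume at most $\varepsilon|M\oplus B|$ by Steiner's formula. The part inside $M$ has volume at most $\varepsilon$ times the surface area of $M$, and the surface area is at most $|M\oplus B|$.

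The number of grain boundaries hitting a given ball of radius $2^{1-l}$ is therefore Poisson with mean at most $c2^{-l}$. It exceeds $d$ with probability at most $c2^{-l(d+1)}$. Cover $K$ by $c2^{ld}$ balls of radius $2^{-l}$. If $L>l$, one of the concentric balls of twice the radius is hit by more than $d$ boundaries. Hence

$$\mathbb P(L>l)\le c\,2^{-l}.$$

So $N+L$ has a finite exponential moment. By (2) and Theorem 1 we may take $Z=c_d(N+L)^\beta$.

For $d=2$, Theorem 2 allows $Z=2N^2+N$, and a Poisson variable satisfies $\|N\|_p\le cp/\log p$. □

By stationarity, the theorem applies to $Y(x)$ for every $x$. In the plane, Theorem 2 also covers germ–grain models with convex grains and arbitrary dependence: $\mathbb EN^{2p}<\infty$ implies $\mathbb E|Y(o)|^p<\infty$, whereas inclusion–exclusion requires $\mathbb E2^{pN}<\infty$.

### 4.2 Deviation inequalities

In this section we assume that

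$$\mathbb E\exp\Big(\max_{x\in M_0}|x|^\alpha\Big)<\infty\qquad\text{for some }\alpha\in(0,1].\tag{11}$$

**Lemma 2.** *Assume (11) and let $r>0$, $h\in\mathbb R^d$. Let $\xi$ be a measurable random field such that $\xi(x)$ is a function of the grains hitting $B_r(x)\cup B_r(x+h)$. Suppose that $\|\xi(x)\|_p\le c_0p^b$ for all $x$ and $p\ge2$. Then, for bounded measurable $G$ with bounded support, $F=\int G(x)\xi(x)\,dx$ satisfies*

$$\|F-\mathbb EF\|_p\le c\,p^{\,b+d/\alpha+1/2}\Big(\int G^2(x)\,dx\Big)^{1/2},\qquad p\ge2,$$

*where $c$ depends only on $c_0$, $b$, $r$, $\alpha$ and the model.*

**Proof.** For $z\in\mathbb Z^d$, let $\xi^z$ and $F^z$ be obtained by independently resampling the germs in $z+[0,1)^d$ together with their grains. By (11),

$$\mathbb P(\xi^z(x)\ne\xi(x))\le c\big(e^{-|x-z|^\alpha}+e^{-|x+h-z|^\alpha}\big).$$

The Cauchy–Schwarz inequality gives $\|\xi^z(x)-\xi(x)\|_p\le cp^bk_z(x)$, where

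$$k_z(x)=e^{-|x-z|^\alpha/(2p)}+e^{-|x+h-z|^\alpha/(2p)}.$$

Both $\int k_z(x)\,dx$ and $\sum_zk_z(x)$ are at most $cp^{d/\alpha}$. Therefore

$$\sum_z\|F-F^z\|_p^2\le cp^{2b}\sum_z\Big(\int|G|k_z\,dx\Big)^2\le cp^{2b+2d/\alpha}\int G^2\,dx.$$

Revealing the cubes one at a time, we write $F-\mathbb EF$ as a sum of martingale differences $D_z$ with $\|D_z\|_p\le\|F-F^z\|_p$. The assertion follows from the inequality $\|\sum_zD_z\|_p^2\le(p-1)\sum_z\|D_z\|_p^2$, which holds for martingale differences and $p\ge2$ (Rio, 2009). □

Let $Y_i(x)=f_i((\Xi-x)\cap K_i)$, $i=1,\dots,m$, for conditionally bounded valuations $f_i$ and test sets $K_i\in\mathcal K$. Let $W$ and $U$ be bounded Borel sets of positive volume. Consider weights $G_i$ that vanish outside $W$ and satisfy $\int G_i\,dx=1$ and $0\le G_i\le c_1/|W|$. The estimators of the mean $\mu_i$ and of the integrated covariance in Pantle *et al.* (2010, formulae (2), (10) and (11)) can be written as

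$$\widehat\mu_i=\int Y_i(x)G_i(x)\,dx,$$

$$\widehat\sigma_{ij}=|W|\int_U\int\big(Y_i(x)Y_j(x+h)-\widehat\mu_i\widehat\mu_j\big)G_i(x)G_j(x+h)\,dx\,dh.$$

**Theorem 4.** *Assume (11) and put $\zeta=2\beta+d/\alpha+1/2$. Let $X$ be one of the random variables*

$$\sqrt{|W|}\,(\widehat\mu_i-\mu_i),\qquad\frac{\sqrt{|W|}}{|U|}\,(\widehat\sigma_{ij}-\mathbb E\widehat\sigma_{ij}),\qquad\frac{f(\Xi\cap W)-\mathbb Ef(\Xi\cap W)}{\sqrt{|W\oplus B|}}.$$

*In the last case, assume that $W\in\mathcal K$ and that $f$ is a translation invariant, conditionally bounded valuation. Then*

$$\mathbb P(|X|>t)\le2\exp(-at^{1/\zeta}),\qquad t\ge0,$$

*where $a>0$ does not depend on $W$ or $U$, and depends on the weights only through $c_1$.*

**Proof.** By Markov's inequality it suffices to show that $\|X\|_p\le cp^\zeta$ for $p\ge2$. In the first case, use Theorem 3 and Lemma 2 with $b=\beta$, noting that $\int G_i^2\,dx\le c_1/|W|$.

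In the second case, apply Lemma 2 for fixed $h$ with

$$\xi(x)=Y_i(x)Y_j(x+h),\qquad b=2\beta,\qquad G(x)=|W|G_i(x)G_j(x+h).$$

Here $G\le c_1G_i$, so $\int G\,dx\le c_1$ and $\int G^2\,dx\le c_1^3/|W|$. Moreover,

$$\|\widehat\mu_i\widehat\mu_j-\mu_i\mu_j\|_p\le\|\widehat\mu_i-\mu_i\|_{2p}\|\widehat\mu_j\|_{2p}+|\mu_i|\,\|\widehat\mu_j-\mu_j\|_p\le cp^\zeta|W|^{-1/2}.$$

Integration over $h\in U$ and Minkowski's inequality complete this case.

In the third case, $f(\Xi\cap W)=\sum_z\xi_z$, where $\xi_z$ is the linear extension of $f$ applied to the indicator of $\Xi\cap W\cap(z+[0,1)^d)$. The indicator of the half-open cube is a signed sum of indicators of $2^d$ closed faces. Theorem 3 and translation invariance thus give $\|\xi_z\|_p\le cp^\beta$, uniformly in $z$ and $W$. Apply Lemma 2 with $\xi(x)=\xi_z$ on the cube with index $z$, and with $G$ the indicator of the union of the cubes meeting $W$. This union has volume at most $c_d|W\oplus B|$. □

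Along a sequence of windows with $|U_n|^2(\log n)^{2\zeta}/|W_n|\to0$, the Borel–Cantelli lemma now gives $\widehat\sigma_{nij}-\mathbb E\widehat\sigma_{nij}\to0$ almost surely. Up to the logarithm, this is the growth condition under which Pantle *et al.* (2010) obtain mean-square consistency.

## 5 Examples

### 5.1 The local Euler characteristic

Let $K=[0,1]^d$ and $f=V_0$. Let $M_0$ be chosen uniformly among the $d$ sets $\{x\in[-2,2]^d:x_i=0\}$. For $n\ge2$, consider the event that exactly $n$ grains of each orientation have their germs in $K$ and no other grain hits $K$. Its probability is at least $e^{-cn\log n}$. On this event, almost surely,

$$Y(o)=\sum_{k=1}^d(-1)^{k-1}\binom dkn^k=1-(1-n)^d.$$

Choosing $n$ of order $p/\log p$ gives $\|Y(o)\|_p\ge c^{-1}(p/\log p)^d$ for large $p$. Hence $\beta$ cannot be replaced by a number smaller than $d$ in Theorem 3, and its planar bound has the exact order. By (2), the same configuration shows that the order $N^2$ in Theorem 2 is exact.

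### 5.2 Exponential growth in dimension four and higher

The next construction places boxes at widely separated scales, as in the stretched grids of Bukh *et al.* (2011). On these boxes, convex sets give matrices of small trace norm, whereas a union of $N$ convex sets gives a set intersection matrix. The matrix estimates are standard; compare Kwapień and Pełczyński (1970) and Linial and Shraibman (2009).

**Theorem 5.** *Let $d\ge4$. There is a valuation $f$, with $|f|\le1$ on $\mathcal K$ and continuous on $\mathcal K\setminus\{\emptyset\}$, such that for every $N$ there are convex polytopes $K_1,\dots,K_N\subseteq B$ with*

$$f(K_1\cup\dots\cup K_N)\ge\frac{(2/\sqrt3)^N-1}{2N^2\big((2N+1)^2+3\big)}.$$

**Proof.** *Step 1: boxes.* Let $d=4$ and $m=3^N$, and let $T\ge2$ be an integer to be chosen below. For $0\le i\le m$ put

$$Q_i=[e^{3iT},e^{3iT+T}]\times[e^{6iT},e^{6iT+T}],\qquad L_i=[0,e^{3iT+T}]\times[0,e^{6iT+T}].$$

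The affine function $3e^{-3kT}x_1-e^{-6kT-T}x_2-1$ is positive on $Q_k$ and negative on every other $Q_i$. Thus the convex hull of any subfamily of the boxes misses the remaining ones.

Let $\pi_i$ be the probability measure on $Q_i$ with density $1/(T^2x_1x_2)$. For Borel sets $A\subseteq\mathbb R^2\times\mathbb R^2$, define the $m\times m$ matrix

$$\Phi(A)=\big((\pi_i\otimes\pi_j)(A)\big)_{1\le i,j\le m}.$$

*Step 2: convex sets.* Fix $C\in\mathcal K$ and put

$$R_j=\{u:(u,v)\in C\text{ for some }v\in L_j\},\qquad S_i=\{v:(u,v)\in C\text{ for some }u\in L_i\}.$$

The numbers $r_{ij}=\pi_i(R_j)$ are non-decreasing in $j$, and the numbers $s_{ij}=\pi_j(S_i)$ are non-decreasing in $i$. We claim that, with an absolute constant $c$,

$$r_{i,j-1}\,s_{i-1,j}-c/T\le\Phi_{ij}(C)\le r_{ij}\,s_{ij}.\tag{12}$$

The upper bound holds because $C\cap(Q_i\times Q_j)\subseteq R_j\times S_i$.

For the lower bound, let $C^+$ be the set of $y\in(0,\infty)^4$ such that $C$ contains a point lying coordinatewise between $y$ and $(1+e^{-2T})y$. If $u\in Q_i\cap R_{j-1}$ and $v\in Q_j\cap S_{i-1}$, then $C$ contains points $(u,v')$ and $(u',v)$ with $0\le u'\le e^{-2T}u$ and $0\le v'\le e^{-2T}v$. Their midpoint shows that $(u,v)/2\in C^+$. Dilation by the factor two is a shift by $\log2$ in logarithmic coordinates, so it changes $\pi_i\otimes\pi_j$ by at most $4/T$ in total variation. Hence

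$$\Phi_{ij}(C^+)\ge r_{i,j-1}\,s_{i-1,j}-4/T.$$

Now split $Q_i\times Q_j$ into $T^4$ boxes of equal mass, each of which is mapped onto $[1,e]^4$ by a diagonal linear map. In these coordinates, the conditional distribution on the box has density at most one. The points of $C^+\setminus C$ in the box lie outside the convex set $C\cap[0,3]^4$, but within distance $6e^{-2T}$ of it. By Steiner's formula and the monotonicity of intrinsic volumes, they occupy a volume of at most $ce^{-2T}$. So $\Phi_{ij}(C^+\setminus C)\le ce^{-2T}$, and (12) follows.

Choose $T\ge cm$, with $c$ as in (12). Telescoping gives

$$\sum_{i,j}|\Phi_{ij}(C)-r_{ij}s_{ij}|\le\sum_{i,j}\big(r_{ij}-r_{i,j-1}+s_{ij}-s_{i-1,j}+1/m\big)\le3m.$$

Put $k=2N+1$. Every element of $\{1,\dots,4^N\}$ belongs to $k$ dyadic intervals, and every final segment of this set is a disjoint union of at most $k$ dyadic intervals. Each row of $(r_{ij})$ is a convex combination of indicators of possibly empty final segments. Therefore $r_{ij}=\langle a_i,b_j\rangle$ for vectors of length at most $\sqrt k$, indexed by the dyadic intervals. The same holds for $s_{ij}$, using its columns.

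Taking tensor products, we write $(r_{ij}s_{ij})$ as a product of two matrices with Frobenius norms at most $k\sqrt m$. The trace norm $\|\cdot\|_*$ of a product is at most the product of the Frobenius norms, and the trace norm of any matrix is at most the sum of the absolute values of its entries. We obtain

$$\|\Phi(C)\|_*\le m(k^2+3)\qquad\text{for all }C\in\mathcal K.\tag{13}$$

*Step 3: the union.* Label the indices $1,\dots,m$ by the words in $\{0,1,2\}^N$. Let $A_n$ be the convex hull of the boxes whose label has $n$th letter $0$. Put $K_n=A_n\times A_n$ and $A=K_1\cup\dots\cup K_N$. Then $\Phi_{ij}(A)$ equals one if the labels of $i$ and $j$ have a zero in a common position, and it equals zero otherwise. Thus $\Phi(A)$ is the all-one matrix minus

$$\begin{pmatrix}0&1&1\\1&1&1\\1&1&1\end{pmatrix}^{\otimes N}.$$

The symmetric $3\times3$ matrix has eigenvalues $0$ and $1\pm\sqrt3$. Hence $\|\Phi(A)\|_*\ge(2\sqrt3)^N-3^N$.

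Choose an orthogonal matrix $(w_{ij})$ with $\sum w_{ij}\Phi_{ij}(A)=\|\Phi(A)\|_*$, and define the signed measure

$$\nu_N=\frac1{m(k^2+3)}\sum_{i,j}w_{ij}\,\pi_i\otimes\pi_j.$$

By (13), $|\nu_N(C)|\le1$ for all $C\in\mathcal K$, while $\nu_N(A)\ge((2/\sqrt3)^N-1)/(k^2+3)$.

*Step 4: a single valuation.* For $d>4$, take the product of $\nu_N$ with the uniform distribution on $[0,1]^{d-4}$, and replace $K_n$ by $K_n\times[0,1]^{d-4}$. Both inequalities persist, because sections of convex sets are convex. By homotheties, move the constructions for different $N$ into pairwise disjoint balls inside $B$. Put

$$f=\frac12\sum_{N\ge1}N^{-2}\nu_N.$$

On a union of $n$ convex bodies we have $|\nu_N|\le2^n$ for all $N$, so the series defines a valuation on $\mathcal R$. On $\mathcal K$ it converges uniformly and is bounded by one. Each $\nu_N$ is absolutely continuous, and hence continuous on $\mathcal K\setminus\{\emptyset\}$. So $f$ is continuous there as well. On the $N$th union only the $N$th summand contributes, which gives the stated bound. □

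The value of $\nu_N$ changes little when the $K_n$ are translated slightly. For almost all translations, no $d+1$ boundaries share a point, and the hypothesis of Theorem 1 then holds for some $l$. Hence the dependence on $l$ in Theorem 1 cannot be removed for $d\ge4$. In these dimensions, Theorem 3 cannot be derived from any polynomial bound in the number of grains alone.

## References

Abdelkader, A. and Mount, D. M. (2018) Economical Delone sets for approximating convex bodies. In *16th Scandinavian Symposium and Workshops on Algorithm Theory*, 4:1–4:12.

Aistleitner, C., Pausinger, F., Svane, A. M. and Tichy, R. F. (2017) On functions of bounded variation. *Math. Proc. Cambridge Philos. Soc.*, **162**, 405–418.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2017) On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, **58**, 849–870.

Bárány, I., Katchalski, M. and Pach, J. (1982) Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, **86**, 109–114.

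Bukh, B., Matoušek, J. and Nivasch, G. (2011) Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.*, **182**, 199–228.

Dey, T. K. (1998) Improved bounds for planar $k$-sets and related problems. *Discrete Comput. Geom.*, **19**, 373–382.

Eckhoff, J. (1980) Die Euler-Charakteristik von Vereinigungen konvexer Mengen im $\mathbb R^d$. *Abh. Math. Sem. Univ. Hamburg*, **50**, 135–146.

Edelsbrunner, H. and Ramos, E. A. (1997) Inclusion–exclusion complexes for pseudodisk collections. *Discrete Comput. Geom.*, **17**, 287–306.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970) The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, **17**, 1–20.

Gieringer, F. and Last, G. (2018) Concentration inequalities for measures of a Boolean model. *ALEA Lat. Am. J. Probab. Math. Stat.*, **15**, 151–166.

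Goaoc, X., Matoušek, J., Paták, P., Safernová, Z. and Tancer, M. (2015) Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.*, **24**, 438–456.

Harman, G. (2010) Variations on the Koksma–Hlawka inequality. *Unif. Distrib. Theory*, **5**, 65–78.

Heinrich, L. (2005) Large deviations of the empirical volume fraction for stationary Poisson grain models. *Ann. Appl. Probab.*, **15**, 392–420.

Hug, D., Last, G. and Schulte, M. (2016) Second-order properties and central limit theorems for geometric functionals of Boolean models. *Ann. Appl. Probab.*, **26**, 73–135.

Klain, D. A. and Rota, G.-C. (1997) *Introduction to geometric probability*. Cambridge: Cambridge University Press.

Kwapień, S. and Pełczyński, A. (1970) The main triangle projection in matrix spaces and its applications. *Studia Math.*, **34**, 43–68.

Linial, N. and Shraibman, A. (2009) Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms*, **34**, 368–394.

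Naiman, D. Q. and Wynn, H. P. (1992) Inclusion–exclusion–Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.*, **20**, 43–76.

Naszódi, M. (2016) Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete Comput. Geom.*, **55**, 243–248.

Pantle, U., Schmidt, V. and Spodarev, E. (2006) Central limit theorems for functionals of stationary germ–grain models. *Adv. Appl. Probab.*, **38**, 76–94.

Pantle, U., Schmidt, V. and Spodarev, E. (2010) On the estimation of integrated covariance functions of stationary random fields. *Scand. J. Statist.*, **37**, 47–66.

Rio, E. (2009) Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, **22**, 146–163.

Schneider, R. (1993) *Convex bodies: The Brunn–Minkowski theory*. Cambridge: Cambridge University Press.
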